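# The Price of Fair Device Selection in Federated Learning with Pruned and Quantized Updates under Adaptive Heterogeneity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wireless federated learning (FL) compresses device updates to save bandwidth and balances device participation to remain fair. We determine how these choices interact. Consider $K$ devices with smooth non-convex losses and exact gradients, a model with $J$ weights, and uploads of $J/\omega$ bits, where $1\le\omega\le\sqrt K$. Participation counts may never differ by more than $R$. For large models and small $\varepsilon$, finding an $\varepsilon$-stationary point costs**

$$J\sqrt K\,\varepsilon^{-2}\max\Big\{1,\ \big(\sqrt K/\omega^{2^R}\big)^{1/(2^{R+1}-1)}\Big\}$$

**uplink bits, up to the scale of the loss and factors polynomial in $\min\{R,\log\log K\}$. This characterization holds under adaptive heterogeneity: the global loss is fixed, but its division among devices at unvisited models may depend on past participation. For $\omega=1$, the dependence on $K$ is $K^{2/3},K^{4/7},K^{8/15},\ldots$ for $R=1,2,3,\ldots$ For fixed $R$, fairness costs only a constant factor exactly when $\omega=\Omega(K^{1/2^{R+1}})$. The lower bound permits arbitrary encoders, selection rules, and local training. The upper bound uses randomly pruned updates with five bits per retained entry, and it also holds for fixed local losses. Whether the $R$-dependent lower bound holds for fixed local losses remains open.**

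***Index Terms*—Wireless federated learning, participation fairness, update pruning, quantization, communication complexity.**

## I. Introduction

Federated learning (FL) trains a shared model from messages sent by the devices that own the data [1]. A wireless uplink can carry only a small part of what these devices could report. The server therefore decides which devices speak, which entries they retain, and how accurately those entries are represented.

Li, Gao, Chiasserini, and Deng [2] optimize these decisions jointly in APQ-FL. Their variant APQ-FL-Fair also penalizes devices that have participated often. In their experiments, it wins under loose latency budgets and loses under tight ones, and its accuracy falls when the fairness weight is large. This weight is tuned empirically and does not enter their convergence bound.

These observations raise a question about all training protocols: if participation must stay balanced throughout training, how much more must the devices transmit, and can pruning and quantization remove that cost?

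### A. Related Works

Random, round-robin, and proportionally fair scheduling were compared in [3], and long-term participation guarantees were imposed in [4]. Federated averaging was analyzed under general and cyclic participation in [5] and [6]. These works study particular training methods.

Without a fairness constraint, recursive gradient estimation [7], [8] finds an $\varepsilon$-stationary point with $O(K+\sqrt K\varepsilon^{-2})$ local gradients. Building on the chain constructions of [9], Peng, Tang, and Jia [10] proved this optimal for individually smooth losses by spreading a weak signal over many components. MARINA [11] and DASHA [12] obtain the corresponding saving by compressing gradient differences. Time lower bounds for a family of compressed methods with identical data were given in [13].

The strictest form of fairness is sampling without replacement. The non-convex guarantees known to us for variance reduction in that setting are of order $K\varepsilon^{-2}$ [14], [15]. We know of no earlier characterization of the cost in terms of the permitted imbalance, or of its dependence on compression.

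### B. Challenges and Contributions

A device that has used its allowance cannot report until the others catch up. Meanwhile, its gradient can change unnoticed. Selecting more devices reduces sampling noise, but it also enlarges this silent group. Our contributions quantify this conflict, in the regime of Assumptions 1–3 below.

- Under adaptive heterogeneity, we characterize the minimum uplink cost for every imbalance $R$ and compression factor $1\le\omega\le\sqrt K$. The bounds match up to constants for fixed $R$, and up to powers of $\log\log K$ in general.
- We give a selection rule whose probabilities fall doubly exponentially with recent participation. For fixed local losses and $\omega=1$, it needs $O(K^{2/3}\varepsilon^{-2})$ uploads without replacement. With $R=\lceil\log_2\log_2K\rceil$, it is within a power of $\log\log K$ of the unconstrained optimum.
- We prove the lower bounds for arbitrary bit-level protocols. The $R$-dependent bound uses adaptive heterogeneity. The unconstrained benchmark, and a tight bound for schedules chosen in advance, hold for fixed local losses.

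Section II describes the model, and Section III states the cost bounds. Section IV gives the algorithm, Section V discusses consequences, and Section VI concludes.

**TABLE I: Main Notations**

| Notation | Definition |
|---|---|
| $K$, $J$ | Numbers of devices and model weights |
| $b$, $\omega=J/b$ | Bits per upload and compression factor |
| $R$ | Permitted difference between participation counts |
| $L$, $\Delta$, $\varepsilon$ | Smoothness, initial gap, and target gradient norm |
| $\Lambda$ | $L\Delta/\varepsilon^2$ |
| $Q$ | Bound on the number of models used by a protocol |

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

## II. System Model

### A. Learning Process

A server and $K$ devices minimize

$$F(w)=\frac1K\sum_{k=1}^KF_k(w),\qquad w\in\mathbb R^J.\tag{1}$$

The server chooses a sequence of actions from the messages it has received and from random coins. There are two kinds of action.

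- **Broadcast:** the server announces a model.
- **Upload:** the server selects a device $k$ and sends it arbitrary side information. The device evaluates $\nabla F_k$ exactly at adaptively chosen models and returns $b$ bits.

Devices may keep state, but communicate only through the server. Only uplink bits are charged. Finally, the server outputs a model $\hat w$. At most $Q$ models are broadcast, evaluated, or output in total. This description includes local training, error feedback, and evaluation at pruned models.

### B. Participation Fairness

Let $n_k$ count the uploads of device $k$ so far. A protocol is *$R$-fair*, for an integer $R\ge1$, if after every action

$$\max_kn_k-\min_kn_k\le R.\tag{2}$$

For $R=1$, every device uploads once before any uploads again. Constraint (2) and all budgets must hold for every possible sequence of answers.

### C. Static and Adaptive Heterogeneity

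Under *static heterogeneity*, the tuple $(F_1,\ldots,F_K)$ is fixed before training. This is the usual setting.

Under *adaptive heterogeneity*, only $F$ is fixed. After each action, an environment that knows the past, but not future coins, may replace the tuple by another with the same average. It must preserve

- $\nabla F_k(w)$ for every $k$, if $w$ has been broadcast;
- $\nabla F_k(w)$ for device $k$, if that device has evaluated it.

Every run is therefore consistent with a single tuple, namely the last one. The model is analogous to the non-oblivious adversary of bandit learning [16]. It asks for a guarantee that does not rely on the behavior of a device at a new model being unrelated to its participation history. Static heterogeneity is a special case.

### D. Pruning and Quantization

The lower bounds allow any encoder. Our algorithm prunes the *uploaded update* and evaluates gradients at the full model, whereas [2] also zeroes the pruned weights during training.

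Let $s=\lfloor b/5\rfloor\ge1$ and $\bar\omega=J/s$, so that $\omega\le\bar\omega\le10\omega$. Fix $\delta>0$. To encode $y\in\mathbb R^J$, the server draws a uniformly random mask with $s$ entries. Let $x$ be the retained subvector, and let $\nu$ be the smallest number of the form $2^e\delta/\sqrt{\bar\omega}$, with $e\in\{0,1,\ldots\}$, that is at least $\|x\|$.

As in QSGD [17], each entry of $x$ is rounded without bias to an adjacent multiple of $\nu/\sqrt s$. The server multiplies the result by $\bar\omega$ and fills the pruned entries with zeros. Call this vector $\mathcal C(y)$.

**Lemma 1.** *We have $\mathbb E\,\mathcal C(y)=y$ and*

$$\mathbb E\|\mathcal C(y)\|^2\le2\bar\omega\|y\|^2+\bar\omega\delta^2,\qquad\|\mathcal C(y)\|\le\bar\omega(3\|y\|+\delta).\tag{3}$$

*If $e<2^s$, the message fits in $5s\le b$ bits.*

*Proof:* See Appendix A.

## III. Problem Formulation and Cost Analysis

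### A. Problem Formulation

The first two assumptions apply to every tuple used by the environment.

**Assumption 1** (Smoothness). *Each $\nabla F_k$ is $L$-Lipschitz.*

**Assumption 2** (Initialization). *$F(0)-\inf F\le\Delta$, and $\|\nabla F_k(0)\|^2\le L\Delta$ for every $k$.*

**Assumption 3** (Large Model and High Accuracy). *For a sufficiently large absolute constant $c_0$,*

$$K\ge36,\quad1\le\omega\le\sqrt K,\quad\Lambda\ge c_0K,\quad Q\ge\Lambda^3,\quad J\ge c_0\Lambda\ln Q.$$

The last condition allows a number of local gradient evaluations that is exponential in $J/\Lambda$.

A protocol *succeeds* if $\Pr(\|\nabla F(\hat w)\|\le\varepsilon)\ge2/3$ in every admissible environment. Let $\mathcal B_R^*$ be the smallest total uplink budget of an $R$-fair protocol that succeeds under adaptive heterogeneity.

### B. Minimum Uplink Cost

Define $\bar R=\min\{R,\lceil\log_2\log_2K\rceil\}$ and

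$$\theta=\frac{2^R-1}{2^{R+1}-1},\qquad\Gamma_R=\max\Big\{1,\Big(\frac{\sqrt K}{\omega^{2^R}}\Big)^{\frac1{2^{R+1}-1}}\Big\}=\max\Big\{1,\frac{\sqrt K}{\omega}\Big(\frac\omega K\Big)^\theta\Big\}.\tag{4}$$

Note that $\Gamma_R\le\sqrt2$ whenever $R\ge\log_2\log_2K$.

**Theorem 1.** *Under Assumptions 1–3 and adaptive heterogeneity,*

$$c\,\bar R^{-2}\,\Gamma_RJ\Lambda\sqrt K\ \le\ \mathcal B_R^*\ \le\ C\,\bar R^{3/2}\,\Gamma_RJ\Lambda\sqrt K.\tag{5}$$

*Proof:* Combine Theorem 2 with Theorem 3, running the algorithm with $\bar R$ in place of $R$. ∎

**Theorem 2.** *Under Assumptions 1–3, a successful protocol needs an uplink budget of at least*

1. *$cJ\Lambda\sqrt K$ bits under static heterogeneity, even without a fairness constraint;*
2. *$c\bar R^{-2}\Gamma_RJ\Lambda\sqrt K$ bits under adaptive heterogeneity, if it is $R$-fair;*
3. *$cJ\Lambda K/\omega$ bits under static heterogeneity, if the sequence of uploading devices is deterministic and chosen in advance.*

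*Proof:* See Appendix B.

**Remark 1.** Part 1 supplies the benchmark against which $\Gamma_R$ is the price of fairness. For part 2, the environment first spreads the next descent direction over many devices. It then assigns the following direction only to the devices that have just reported, and repeats this step. After $R$ repetitions, only devices that have exhausted their allowance know how to continue.

## IV. Fair Device Selection with Pruned and Quantized Updates

### A. Device Selection Strategy

Training proceeds in epochs of $\tau$ steps. Set

$$\delta=\frac\varepsilon{500},\qquad\beta=\frac1{4\bar\omega},\qquad\tau=\max\Big\{1,\Big\lfloor\min\Big\{\frac{\sqrt K}\omega,\Big(\frac K{R\bar\omega}\Big)^\theta\Big\}\Big\rfloor\Big\}.\tag{6}$$

Each epoch begins with a pass over all devices at an anchor model. Between anchors, a device that has already been selected $i$ times in the epoch is selected with probability

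$$p_i=\frac{\lambda^{2^i}}\tau\quad(0\le i<R),\qquad p_R=0,\qquad\lambda=\frac{R\bar\omega\tau^2}K.\tag{7}$$

These probabilities are needed only when $\tau\ge2$, in which case $\lambda\le1$.

The anchor update is that of DASHA [12], and the recursion between anchors is that of [7], [8]. The new ingredient is (7). It keeps frequently selected devices observable while making exhaustion very unlikely. Related squaring recursions appear in balanced allocations [18] and batched bandits [19].

**Algorithm 1** Fair selection with doubly exponential back-off

1. Set $x_0=x_1=0$ and $h_k=0$ for all $k$. Let $e_0=\lceil8\bar\omega\ln(L\Delta/\delta^2)\rceil$ and $e_1=\lceil L\Delta/(\tau\delta^2)\rceil$.
2. For $e=1,\ldots,e_0+e_1$, perform steps 3–7.
3. Broadcast $x_e$. Every device uploads once, and the server updates
$$h_k\leftarrow h_k+\mathcal C\big(\nabla F_k(x_e)-(1-\beta)\nabla F_k(x_{e-1})-\beta h_k\big).$$
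4. If $e\le e_0$, set $x_{e+1}=0$ and go to the next epoch.
5. Set $w_0=x_e$, $g_0=K^{-1}\sum_kh_k$, and all levels $i_k=0$. Throughout the epoch, use $w_{j+1}=w_j-(\delta/L)g_j/\|g_j\|$, with any unit direction if $g_j=0$.
6. For $j=1,\ldots,\tau-1$, broadcast $w_j$ and then select each device independently with probability $p_{i_k}$. Set
$$g_j=g_{j-1}+\frac1K\sum_{k\text{ selected}}\frac{\mathcal C(\nabla F_k(w_j)-\nabla F_k(w_{j-1}))}{p_{i_k}},$$
and increase the level of each selected device by one.
7. Let device $k$ make $R-i_k$ further uploads, which may be ignored. Set $x_{e+1}=w_\tau$.
8. Output a uniformly random one of the models $w_0,\ldots,w_{\tau-1}$ of the last $e_1$ epochs.

**Theorem 3.** *Let Assumptions 1–3 hold and let $R\le\lceil\log_2\log_2K\rceil$. Algorithm 1 is $R$-fair and succeeds under both static and adaptive heterogeneity. It uploads at most $CR^{3/2}\Gamma_RJ\Lambda\sqrt K$ bits.*

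*Proof:* See Appendix C.

### B. Computational Complexity and Deployment

An upload needs at most two local gradients. Devices can be stateless, because the server can supply both models and the retained entries of $h_k$. The server stores one vector and one counter per device. Selection does not depend on the data.

If $R=1$ and simultaneous uploads are ordered randomly, each block of $K$ uploads is a uniformly random permutation. Algorithm 1 is then a random reshuffling method.

## V. Consequences for System Design

Table II lists the first cases of the theorems. For its first row, run Algorithm 1 with $R=\tau=1$ in cyclic order. The proof in Appendix C then gives $O(K\Lambda)$ uploads, which matches part 3 of Theorem 2.

**TABLE II: Orders of the Optimal Cost under Assumptions 1–3**

| Selection constraint | Bits$/(J\Lambda)$ at $\omega=1$ | Least $\omega$ giving $O(J\Lambda\sqrt K)$ bits | Heterogeneity in the lower bound |
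|---|---|---|---|
| Fixed round robin | $K$ | $K^{1/2}$ | Static |
| $R=1$ | $K^{2/3}$ | $K^{1/4}$ | Adaptive |
| $R=2$ | $K^{4/7}$ | $K^{1/8}$ | Adaptive |
| $R=3$ | $K^{8/15}$ | $K^{1/16}$ | Adaptive |

### A. Compression Can Replace Imbalance

For fixed $R$, the benchmark is attained under adaptive heterogeneity if and only if $\omega=\Omega(K^{1/2^{R+1}})$. Each additional unit of imbalance thus replaces the required compression by its square root. At $\omega=1$, the smallest $R$ giving an overhead polylogarithmic in $K$ is $(1+o(1))\log_2\log_2K$.

### B. Jain's Index Does Not Determine the Cost

The fairness measure in [2] is Jain's index $(\sum_kn_k)^2/(K\sum_kn_k^2)$. Under (2), the counts have variance at most $R^2/4$. After $U$ uploads, the index is therefore at least $(1+R^2K^2/(4U^2))^{-1}$. It tends to one in every row of Table II, although the costs differ by powers of $K$.

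## VI. Conclusion

We characterized the uplink cost of balanced participation for large smooth non-convex models with exact gradients, under adaptive heterogeneity. A doubly exponential selection rule with pruned five-bit updates is optimal up to constants for each fixed imbalance. Its guarantee also holds for fixed local losses. In that setting, the optimal cost lies between the benchmark $J\Lambda\sqrt K$ and our upper bound, and we have not closed this gap when $\Gamma_R$ is large.

## Appendix A: Proof of Lemma 1

The rescaled mask and the rounding are both unbiased. The rounding error has norm at most $\nu$ and second moment at most $\nu^2/4$. Moreover,

$$\nu\le\max\{2\|x\|,\delta/\sqrt{\bar\omega}\},\qquad\mathbb E\|x\|^2=\|y\|^2/\bar\omega.$$

These facts give (3).

The absolute values of the $s$ integer levels sum to at most $s+\sqrt s\|x\|_1/\nu\le2s$. Writing each level in unary, with a sign bit and a terminator, takes at most $4s$ bits. The exponent takes another $s$ bits. ∎

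## Appendix B: Proof of Theorem 2

We use three standard facts. Entropies are in nats.

- **(F1)** For independent random vectors $X_k$ with densities, finite second moments, and finite entropies, and weights $\lambda_k\ge0$ summing to one, $h(\sum_k\sqrt{\lambda_k}X_k)\ge\sum_k\lambda_kh(X_k)$ [20].
- **(F2)** If $N\le D/16$, a $D\times N$ matrix with independent $\mathcal N(0,1/D)$ entries has all singular values in $[1/2,3/2]$ with probability at least $1-2e^{-D/32}$ [21].
- **(F3)** For $v$ uniform on the unit sphere of $\mathbb R^p$, a unit vector $x$, and $0\le t<1$, $\Pr(\langle v,x\rangle\ge t)\le e^{-pt^2/2}$ [22]. Hence $\Pr(\|z-v\|\le1/2)\le e^{-3p/8}$ for every fixed $z$.

### 1) A loss with sequential stages

Fix a number of stages $1\le N\le\Lambda$. Let $p=\lfloor J/(2N)\rfloor$ and $D=J-Np\ge J/2$. Write a point as $(y,z_1,\ldots,z_N)$, with $y\in\mathbb R^D$ and $z_t\in\mathbb R^p$.

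Draw independent *keys* $u_t\sim\mathcal N(0,I_D/D)$ and independent uniform unit vectors $v_t\in\mathbb R^p$. Let $\mathbf U=[u_1,\ldots,u_N]$. Finding $u_t$ will reveal $v_t$, which gives access to stage $t+1$.

Fix smooth radial functions, each constant near the origin, as follows.

- $\chi$ is nonincreasing, equals $1$ up to radius $1/8$, and vanishes from radius $1/4$.
- $\phi$ is nondecreasing, has radial slope at least $1$ on $[1/8,1/4]$, and vanishes from radius $1/2$.
- $\psi$ is nondecreasing, has radial slope at least $1$ on $[1/4,3]$, and vanishes from radius $4$.

Thus $\phi,\psi\le0$. Let $\pi(x)=\eta(\|x\|)x/\|x\|$, where $\eta$ is smooth, $0\le\eta'\le1$, $\eta(r)=r$ for $r\le3$, and $\eta$ is constant for $r\ge4$. All four maps and their first two derivatives are bounded independently of the dimension.

Put $q_0=1$, $q_{N+1}=0$, and, for $1\le t\le N$,

$$q_t=\chi(z_t-v_t),\qquad\alpha_t=q_{t-1}(1-q_t).$$

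For a $D\times N$ matrix $A$ and a constant $M$, define

$$\Psi_A=-\langle\pi(y),A\,\pi(\alpha)\rangle,\tag{8}$$

$$P=\frac{\|y\|^2}2+\sum_{t=1}^N\Big[\frac{(\|z_t\|-1)_+^2}2+M\phi(z_t-v_t)+\big(\alpha_t\chi(y-u_t)+q_{t+1}\big)\psi(z_t-v_t)\Big].\tag{9}$$

**Lemma 2.** *There are absolute constants $M$ and $L_0$ with the following property. Suppose the singular values of $\mathbf U$ lie in $[1/2,3/2]$. Then $P$, and every $\Psi_A$ with $\|A\|\le3$, are $L_0$-smooth. The function $\Phi=P+\Psi_{\mathbf U}$ satisfies $\Phi(0)-\inf\Phi\le CN$ and*

$$\|z_N-v_N\|>1/4\quad\Longrightarrow\quad\|\nabla\Phi\|\ge1/8.\tag{10}$$

*Proof:* Along any unit-speed line, with $\dot z_0=0$,

$$|\alpha_t'|\le C(\|\dot z_{t-1}\|+\|\dot z_t\|),\qquad|\alpha_t''|\le C(\|\dot z_{t-1}\|^2+\|\dot z_t\|^2).$$

Thus $\|\alpha'\|,\|\alpha''\|\le C$, and the chain rule bounds the second derivative of $\Psi_A$.

Distinct keys are at distance at least $\sqrt2/2$, so the functions $\chi(y-u_t)$ have disjoint supports. The quadratic and squared-distance terms in (9) are $1$-smooth. Each remaining term has bounded derivatives and involves at most two adjacent blocks. This proves smoothness. Also, $\Phi(0)=0$ and $\Phi\ge-CN$.

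For (10), suppose that $\|\nabla\Phi\|<1/8$. Let $r_t=\|z_t-v_t\|$. When $r_t>0$, differentiate in the direction $(z_t-v_t)/r_t$. There are four contributions.

- The squared-distance term contributes a nonnegative amount. If $r_t\ge3$, then $\|z_t\|\ge2$, and it contributes at least $(\|z_t\|-1)^2/(\|z_t\|+1)\ge1/3$.
- The term $M\phi$ contributes a nonnegative amount, which is at least $M$ for $r_t\in[1/8,1/4]$.
- Differentiating $\psi$ contributes $(\alpha_t\chi(y-u_t)+q_{t+1})\psi'(r_t)\ge0$.
- Terms containing $\nabla q_t$ vanish unless $r_t\in[1/8,1/4]$. Their total is bounded by an absolute constant $C_1$ independent of $M$.

Take $M=C_1+1$. Then no $r_t$ lies in $[1/8,1/4]$, so every $q_t$ is $0$ or $1$. Furthermore,

$$q_t=0\quad\Longrightarrow\quad\alpha_t\chi(y-u_t)+q_{t+1}<1,\tag{11}$$

since otherwise the radial derivative is at least $1/3$.

By (11), the sequence $(q_t)$ is nonincreasing. Since $q_0=1$ and $q_N=0$, exactly one $\alpha_t$ equals $1$ and the others vanish. For this $t$,

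$$\nabla_y\Phi=y-\mathrm D\pi(y)^{\top}u_t+\psi(z_t-v_t)\nabla\chi(y-u_t).$$

If $\|y\|>3$, its norm is at least $3/2$. Otherwise it is $y-u_t$ multiplied by a scalar that is at least $1$. Hence $\|y-u_t\|<1/8$ and $\chi(y-u_t)=1$, contradicting (11). ∎

### 2) Dividing the loss among devices

Fix $3\le\ell\le\sqrt K$. Let $\mathcal P$ be a pool of $\lfloor K/2\rfloor\ge K/3$ devices, and call the other $K'$ devices *checkers*.

Stage $t$ has a set of *holders* $S_t\subseteq\mathcal P$ of size $m\ge K/\ell$. Draw fresh independent $Z_k\sim\mathcal N(0,I_D/D)$ for $k\in S_t$, with mean $\bar Z$, and set

$$a_{k,t}=\frac K{m\ell}u_t+Z_k-\bar Z\quad(k\in S_t),\qquad a_{k,t}=0\quad(k\in\mathcal P\setminus S_t).\tag{12}$$

This is a Gaussian version of the weak-signal idea in [10]. Let $A_k=[a_{k,1},\ldots,a_{k,N}]$. Define $f_k=\Psi_{A_k}$ on the pool and $f_k=KP/(\ell K')$ on the checkers. The average of the $f_k$ is $\Phi/\ell$, whichever holder sets are used. Rescale by

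$$F_k(w)=\frac{L\varrho^2}{L_0}f_k(w/\varrho),\qquad\varrho=\frac{16\ell L_0\varepsilon}L.\tag{13}$$

Suppose the conditions of Lemma 2 hold, with $\|A_k\|\le3$ for all $k$. Then each $F_k$ is $L$-smooth, and (10) gives $\|\nabla F\|\ge2\varepsilon$. In addition,

$$F(0)-\inf F\le CN\ell\varepsilon^2/L,\qquad\|\nabla F_k(0)\|\le48\ell\varepsilon.$$

Thus Assumptions 1 and 2 hold with

$$N=\lfloor c\Lambda/\ell\rfloor.\tag{14}$$

From now on, points are written in the unscaled coordinates.

### 3) An idealized run

Start in stage $1$. Stage $t$ ends when a checker first evaluates a point with $\|y-u_t\|\le1/4$. The set $S_t$ may depend on the run up to the start of stage $t$, when its noises are drawn.

During stage $t$, answer evaluations after replacing the following functions by zero:

$$\chi(y-u_t),\qquad\chi(z_i-v_i)\ \text{ and }\ \phi(z_i-v_i)\quad(i\ge t).$$

The evaluation that ends a stage is answered by the rule of the next stage. Stop if stage $N$ ends.

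In stage $t$, checker answers depend only on $u_i,v_i$ with $i<t$. The answers of pool device $k$ depend only on $v_i$ with $i<t$ and on $a_{k,i}$ with $i\le t$.

Call the run *exceptional* if either of the following occurs.

- A point chosen during some stage $t$ has $\|z_i-v_i\|\le1/2$ for some $i\ge t$. This includes broadcasts, the closing evaluation, and the output.
- A singular value of $\mathbf U$ lies outside $[1/2,3/2]$, or the bound $\|A_k\|\le3$ fails.

Points chosen through the end of stage $i$ are independent of $v_i$. By (F3), the first event has probability at most $QNe^{-3p/8}$.

For the second event, fill the column of each stage not yet reached with $Ku_t/(\ell|\mathcal P|)$. At all times, $A_k=\mathbf UD_1+G_kD_2$, where $D_1$ and $D_2$ are diagonal with entries in $[0,1]$. The columns of $G_k$ are the normalized vectors $Z_k-\bar Z$, or fresh Gaussians where those vectors are absent. Each column is $\mathcal N(0,I_D/D)$ conditionally on the past, so $G_k$ has independent entries. Apply (F2) to $\mathbf U$ and to every $G_k$. Assumption 3 gives

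$$\Pr(\text{exceptional})\le QNe^{-3p/8}+2(K+1)e^{-D/32}\le1/10.\tag{15}$$

The actual environment starts with the filler columns. It installs (12) before training for $t=1$, and otherwise after the action in which stage $t-1$ ends. Column $t$ affects only pool devices, and only where $\|z_{t-1}-v_{t-1}\|\le1/4$. On a nonexceptional run, this revision therefore preserves every protected gradient. The environment stops revising if a revision would be inadmissible, and it uses zero losses if $\mathbf U$ violates its bounds.

On a nonexceptional run, the actual and idealized answers agree. This includes the evaluation that closes stage $t$, since $q_t$, and hence $\alpha_{t+1}$, vanishes near that point. If stage $N$ has not ended, the output fails by (10). Consequently,

$$\Pr(\text{success})\le1/10+\Pr(\text{all }N\text{ stages end in the idealized run}).\tag{16}$$

If the sets $S_t$ are chosen in advance, all columns can be installed initially. The environment is then a mixture of static instances.

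### 4) The cost of a stage

**Lemma 3.** *Let $1/(40K)\le\gamma\le1$. Conditionally on the past, a stage with $m$ holders ends after at most*

$$\mu(m)=\frac{\gamma\omega}{32}\Big(\frac{m\ell}K\Big)^2\tag{17}$$

*holder uploads with probability at most $\gamma$. It ends with no holder upload with probability at most $e^{-D/8}$.*

*Proof:* Condition on the past, all protocol coins, the variables of earlier stages, and all $v_i$. The new key $u$ and the new noises retain their distributions.

Continue answering by the rule of the current stage, without ending it. Let $\Pi$ consist of the first $\lfloor\mu(m)\rfloor$ holder messages, padded if necessary. Each message is a function of the sender's vector in (12) and of earlier messages, which also determine the sender. The checker evaluations preceding the next holder upload form a list of at most $Q$ points determined by $\Pi$.

We bound $I(u;\Pi)$ by an entropy-power argument of the kind used for the Gaussian CEO problem [23]. Put $\vartheta=K^2/(m\ell)^2\ge1/m$. The vectors $X_k=\sqrt D\,a_{k,t}$ can be represented as

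$$X_k=\sqrt{\vartheta-1/m}\,V+W_k,$$

where $V$ and the $W_k$ are independent standard Gaussian vectors. Their normalized mean is $\hat u=\sqrt D\,u$.

Given $V$, each transcript specifies a product set of inputs. The $W_k$ are therefore still independent given $(V,\Pi)$. Applying (F1) to $\bar W=m^{-1/2}\sum_kW_k$ gives

$$I(\bar W;\Pi\mid V)\le\frac1m\sum_kI(W_k;\Pi\mid V)\le\frac{H(\Pi)}m.\tag{18}$$

Gaussian regression gives $V=\rho\hat u+\sqrt{1-\rho^2}\,W'$, where $\rho^2=1-1/(m\vartheta)$ and $W'$ is a standard Gaussian independent of all $X_k$. Applying (F1) conditionally on $\Pi$ yields $I(V;\Pi)\le\rho^2I(u;\Pi)$. Since $u$ is a function of $(V,\bar W)$,

$$I(u;\Pi)\le\rho^2I(u;\Pi)+H(\Pi)/m.$$

It follows that

$$I(u;\Pi)\le\vartheta H(\Pi)\le\vartheta\mu(m)b=\gamma J/32\le\gamma D/16.\tag{19}$$

For every fixed $y$,

$$\Pr(\|u-y\|\le1/4)\le e^{D/32}\,\mathbb Ee^{-D\|u-y\|^2/2}\le e^{D/32}2^{-D/2}\le e^{-D/4}.$$

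A list independent of $u$ thus contains such a point with probability at most $Qe^{-D/4}\le e^{-D/8}$. This proves the second claim.

If the actual list contains such a point with probability $\xi$, data processing for relative entropy gives $I(u;\Pi)\ge\xi D/8-\ln2$. By (19), $\xi\le\gamma/2+6/D\le\gamma$. ∎

Call a stage *cheap* if it ends after at most $\mu(m)$ holder uploads.

### 5) Proof of part 1

Take $\ell=\sqrt K$, $S_t=\mathcal P$, and $\gamma=1/20$. Then $\mu(|\mathcal P|)\ge c\omega K$. By Lemma 3 and Markov's inequality, at least $N/2$ stages are cheap with probability at most $1/10$.

With at most $N\mu(|\mathcal P|)/2$ uploads, (16) therefore limits the success probability to $1/5$. By (14), success requires $c\omega\sqrt K\Lambda$ uploads, each of $J/\omega$ bits. ∎

### 6) Proof of part 2

If $R>\lceil\log_2\log_2K\rceil$, part 1 suffices. Otherwise, by (4) and part 1, it is enough to show that success requires

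$$cR^{-2}K\Lambda(\omega/K)^\theta\tag{20}$$

uploads. Take

$$\ell=64R(K/\omega)^\theta,\qquad\gamma=\frac1{20(R+1)}.$$

If $\ell>\sqrt K$, then (20) again follows from part 1. Assume that $\ell\le\sqrt K$.

Group the stages into $N'=\lfloor N/(R+1)\rfloor\ge c\Lambda/(R\ell)$ cycles. Number the stages of a cycle $0,\ldots,R$. Its first holder set is $S_0=\mathcal P$. The set $S_{i+1}$ consists of the members of $S_i$ that uploaded during stage $i$. If fewer than $K/\ell$ did so, use $\mathcal P$ instead. Stages left over after the last cycle also use $\mathcal P$.

*Claim: a completed cycle with no cheap stage increases $\min_kn_k$.*

Suppose it does not. By (2), every device uploads at most $R$ times in the cycle. At least $\mu(|S_i|)/R$ distinct holders therefore upload in stage $i$. Write

$$\sigma_i=|S_i|/K,\qquad\zeta=(K/\omega)^{-1/(2^{R+1}-1)}\le1.$$

Since $\gamma\ge1/(40R)$, the fraction of all devices that are such holders is at least

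$$\frac{\gamma\omega\ell^2}{32RK}\sigma_i^2\ge3\zeta\sigma_i^2.$$

Starting from $\sigma_0\ge1/3$, induction gives

$$\sigma_i\ge\frac{\zeta^{2^i-1}}3\ge\frac{(K/\omega)^{-\theta}}3\ge\frac1\ell,\qquad0\le i\le R.\tag{21}$$

In particular, the replacement by $\mathcal P$ never occurs within this cycle. Stage $R$ is not cheap, so a member of $S_R$ uploads during it. That device has uploaded in all $R+1$ stages, a contradiction. This proves the claim.

Each cycle contains a cheap stage with probability at most $1/20$. With probability at least $9/10$, fewer than $N'/2$ cycles do. Completing all stages then forces $\min_kn_k>N'/2$, and hence more than $KN'/2$ uploads. Together with (16), this proves (20). ∎

### 7) Proof of part 3

Divide the prescribed upload sequence into blocks of length $\lfloor K/6\rfloor$. Take $\ell=6$, and let $S_t$ consist of the pool devices absent from block $t$. Then $|S_t|\ge K/6$.

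By Lemma 3, with probability at least $1-Ne^{-D/8}\ge9/10$, every stage that ends contains a holder upload. By induction, stage $t$ can then end only after block $t$. Thus (16) requires $N\lfloor K/6\rfloor\ge cK\Lambda$ uploads. ∎

## Appendix C: Proof of Theorem 3

Gradients at a broadcast model are fixed before the corresponding selections, masks, and roundings are drawn. The conditional expectations below are therefore valid in both environments. We first allow unlimited quantizer exponents and check their size afterward.

**Fairness and cost.** Step 3 gives every device one upload. Steps 6 and 7 together give it exactly $R$. Counts are equal before each of these two phases, so (2) holds.

There are at most $(R+1)K(e_0+e_1)$ uploads. Since $\tau\le\sqrt K/\omega$,

$$\tau(e_0+e_1)\le C(\sqrt K\ln\Lambda+\Lambda)\le C\Lambda.$$

Equation (6) and $\theta<1/2$ give $1/\tau\le C\sqrt R\,\Gamma_R\,\omega/\sqrt K$. Multiplying the number of uploads by $b=J/\omega$ proves the stated cost. The number of models used is at most $CRK\Lambda\le Q$.

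**Error at the anchors.** Fix $k$. Let $E_e=h_k-\nabla F_k(x_e)$ after pass $e$, with $E_0=-\nabla F_k(0)$. The vector encoded in that pass is

$$Y_e=\nabla F_k(x_e)-\nabla F_k(x_{e-1})-\beta E_{e-1}.$$

With $\xi_e=\mathcal C(Y_e)-Y_e$,

$$E_e=(1-\beta)E_{e-1}+\xi_e.\tag{22}$$

Consecutive anchors are at distance at most $\tau\delta/L$. By Lemma 1 and $4\bar\omega\beta=1$,

$$\mathbb E\|\xi_e\|^2\le5\bar\omega\tau^2\delta^2+\beta\,\mathbb E\|E_{e-1}\|^2.$$

Since $\xi_e$ is conditionally centered,

$$\mathbb E\|E_e\|^2\le(1-\beta/2)\mathbb E\|E_{e-1}\|^2+5\bar\omega\tau^2\delta^2.$$

For $e\ge e_0$, Assumption 2 and $\bar\omega\tau\le10\sqrt K$ now imply

$$\mathbb E\|E_e\|^2\le\delta^2+40\bar\omega^2\tau^2\delta^2\le4100K\delta^2.$$

By (22), $E_e$ is the sum of $(1-\beta)^eE_0$, which has norm at most $\delta$, and a fixed linear combination of the $\xi_i$. These two parts are orthogonal in expectation. Across all devices, the quantization errors form one martingale difference sequence, so their cross terms also vanish. Averaging over devices gives

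$$\mathbb E\|g_0-\nabla F(x_e)\|\le\delta+\sqrt{4100}\,\delta.\tag{23}$$

**Error between anchors.** Only $\tau\ge2$ needs consideration. In this case, (6) gives

$$\tau\lambda^{2^R-1}=\tau^{2^{R+1}-1}(R\bar\omega/K)^{2^R-1}\le1.\tag{24}$$

After reaching level $i$, a device advances within the epoch with probability at most $\tau p_i$. Hence

$$\Pr(\text{a given device reaches level }i)\le\prod_{r<i}\lambda^{2^r}=\lambda^{2^i-1}.\tag{25}$$

Each local gradient changes by at most $\delta$ per step. The conditional bias of an increment comes only from devices at level $R$. By (24) and (25), the accumulated bias has expected norm at most

$$\tau\lambda^{2^R-1}\delta\le\delta.$$

A device at level $i<R$ contributes conditional variance at most $3\bar\omega\delta^2/(K^2p_i)$, by Lemma 1. The centered contributions are orthogonal across devices and steps. Their sum therefore has second moment at most

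$$\frac{3\bar\omega\delta^2\tau}K\sum_{i=0}^{R-1}\frac{\lambda^{2^i-1}}{p_i}=\frac{3R\bar\omega\tau^2\delta^2}{K\lambda}=3\delta^2.$$

Together with (23), this yields, at every training step,

$$\mathbb E\|g_j-\nabla F(w_j)\|\le68\delta.\tag{26}$$

**Descent.** The fixed global loss is $L$-smooth, so

$$F(w_{j+1})\le F(w_j)-\frac\delta L\Big(\|\nabla F(w_j)\|-2\|g_j-\nabla F(w_j)\|\Big)+\frac{\delta^2}{2L}.$$

Sum over the $e_1\tau\ge L\Delta/\delta^2$ steps and use (26). This gives

$$\mathbb E\|\nabla F(\hat w)\|\le\delta+136\delta+\delta/2<\varepsilon/3.$$

Markov's inequality proves success.

**Message length.** Between anchors, encoded vectors have norm at most $\delta$. At anchors, the deterministic bound in (3) gives

$$\|E_e\|\le2\|E_{e-1}\|+5\bar\omega\tau\delta.$$

There are $O(\Lambda)$ epochs, so every quantizer exponent is $O(\Lambda)$ on every run. Assumption 3 gives $s\ge c_0\sqrt\Lambda/10$. Every exponent is therefore smaller than $2^s$, and every message fits in $b$ bits. ∎

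## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] X. Li, Y. Gao, C. F. Chiasserini, and Y. Deng, "Efficient federated learning with adaptive model pruning and quantization over wireless networks," manuscript.

[3] H. H. Yang, Z. Liu, T. Q. S. Quek, and H. V. Poor, "Scheduling policies for federated learning in wireless networks," *IEEE Trans. Commun.*, vol. 68, no. 1, 2020.

[4] T. Huang, W. Lin, W. Wu, L. He, K. Li, and A. Y. Zomaya, "An efficiency-boosting client selection scheme for federated learning with fairness guarantee," *IEEE Trans. Parallel Distrib. Syst.*, vol. 32, no. 7, 2021.

[5] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," in *Proc. NeurIPS*, 2022.

[6] Y. J. Cho, P. Sharma, G. Joshi, Z. Xu, S. Kale, and T. Zhang, "On the convergence of federated averaging with cyclic client participation," in *Proc. ICML*, 2023.

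[7] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," in *Proc. ICML*, 2017.

[8] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *Proc. NeurIPS*, 2018.

[9] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[10] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[11] E. Gorbunov, K. Burlachenko, Z. Li, and P. Richtárik, "MARINA: Faster non-convex distributed learning with compression," in *Proc. ICML*, 2021.

[12] A. Tyurin and P. Richtárik, "DASHA: Distributed nonconvex optimization with communication compression and optimal oracle complexity," in *Proc. ICLR*, 2023.

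[13] A. Tyurin, M. Pozzi, I. Ilin, and P. Richtárik, "Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity," arXiv:2402.04785, 2024.

[14] G. Malinovsky, A. Sailanbayev, and P. Richtárik, "Random reshuffling with variance reduction: New analysis and better rates," in *Proc. UAI*, 2023.

[15] D. Medyakov *et al.*, "Variance reduction methods do not need to compute full gradients: Improved efficiency through shuffling," arXiv preprint, 2025.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, 2002.

[17] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," in *Proc. NeurIPS*, 2017.

[18] Y. Azar, A. Z. Broder, A. R. Karlin, and E. Upfal, "Balanced allocations," *SIAM J. Comput.*, vol. 29, no. 1, 1999.

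[19] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, vol. 44, no. 2, 2016.

[20] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, no. 6, 1991.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. Elsevier, 2001.

[22] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge Univ. Press, 1997.

[23] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 44, no. 3, 1998.
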